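# Internode distances under i.i.d. taxon deletion: a short proof of a corrected consistency theorem for NJst and ASTRID

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The central theorem of Nute, Chou, Molloy and Warnow (2018), their Theorem 11, asserts that NJst and ASTRID are statistically consistent under the multi-species coalescent when taxa are deleted independently at a common rate. Rhodes, Nute and Warnow refuted it in 2020, so it cannot be proved as stated.

**Results:** We give a short proof of a corrected theorem. Suppose that gene trees are known without error and that each taxon is retained independently with probability $p\in(0,1)$. If a node at which $k$ observed taxa branch off a path is given weight $1-(1-1/p)^k$ instead of 1, then both methods are consistent for every binary species tree. Without these weights, they are consistent for four or five species. For every $n\ge6$ and every such $p$, the unweighted methods fail on some tree with $n$ species. Throughout, ASTRID is run with the subtree prune and regraft search of FastME.

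**Conclusions:** All three results come from one identity for the effect of deletion on a weighted internode distance, together with the symmetry of the coalescent.

**Keywords:** Species tree, Multi-species coalescent, Missing data, Internode distance, NJst, ASTRID

## Background

Gene trees can differ from the species tree because of incomplete lineage sorting, which is modeled by the multi-species coalescent (MSC). NJst [1] and ASTRID [2] estimate the species tree from the average number of gene tree nodes between each pair of species. With complete gene trees, these averages converge to a matrix that is additive on the species tree. This was stated by Liu and Yu [1], and proved in general by Kreidl [3] and by Allman, Degnan and Rhodes [4].

Nute et al. [5] studied what happens when species are missing from genes. Their Theorem 4 shows consistency for "Type 1" methods, whose statistic for a set of species does not depend on the other species. NJst and ASTRID are not of this type. They are the subject of Theorem 11, which asserts consistency under i.i.d. deletion and has the longest proof in that paper.

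**Theorem 11 of [5] is false.** Rhodes, Nute and Warnow [6] gave a six-species counterexample, and a correction was published [7]. No proof of the original statement, simple or otherwise, is possible.

We prove instead that, under the same hypotheses, the conclusion holds once the nodes are reweighted (Theorem 2). We also determine the numbers of species for which the original statement is true (Theorem 5). For completeness, we include a brief proof of the valid Type 1 theorem at full strength (Theorem 6).

Three ingredients come from earlier work. The weights are those of the Good–Toulmin estimator for the number of classes in an enlarged sample [8]; see also Goodman [9]. The symmetry argument in Lemma 4 is Kreidl's [3], in condensed form. The trees in Theorem 5(2) extend the example of [6]. To our knowledge, these weights have not previously been applied to internode distances.

## Methods

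### Theoretical framework

**Multi-species coalescent.** The species tree is a rooted binary tree on a set $\mathcal X$ of $n\ge4$ taxa, with positive finite branch lengths in coalescent units. Its unrooted topology is $T$. One lineage starts at each leaf and moves toward the root. Within each branch, including an infinite branch above the root, every pair of lineages merges at rate 1. We write $G$ for the unrooted topology of the resulting gene tree.

**Taxon deletion.** Under the model $M_{iid}$, each taxon belongs to the retained set $S$ with probability $p\in(0,1)$, independently of the other taxa and of $G$. Put $q=1-p$. The data are $m$ independent copies of $G|_S$, the subtree of $G$ spanned by $S$ with its degree-two nodes suppressed. A method is *statistically consistent* if, for every species tree, it returns $T$ with probability tending to 1 as $m\to\infty$.

**Internode distances.** Let $x\ne y$ be leaves of an unrooted binary tree $t$. At each internal node $v$ on the path from $x$ to $y$, one subtree hangs off the path. Call its leaf set $H_v$. These sets are nonempty and partition the leaves other than $x$ and $y$.

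**Definition 1** *For real $z$, the **weighted internode distance** is*

$$\rho^z_t(x,y)=\sum_v\left(1-z^{|H_v|}\right),$$

*where $v$ ranges over the internal nodes on the path. Let $\hat D^z_m(x,y)$ be its average over the observed gene trees that contain both $x$ and $y$. Let $D^z(x,y)=\mathbf E[\rho^z_G(x,y)]$ be its expectation on a complete gene tree. All diagonal entries are zero.*

The ordinary internode distance is $\rho^0$, which is zero on a two-leaf tree. NJst applies neighbor joining (NJ) to $\hat D^0_m$, and ASTRID applies FastME to it. Here FastME means the balanced minimum evolution search with subtree prune and regraft moves.

**Distance-based methods.** A matrix is *additive* on a tree if it gives the path lengths between leaves for some non-negative edge lengths. We use two published facts, neither of which concerns the coalescent or missing data.

**Fact A (Four Point Condition [10, 11])** *Let $D$ be a symmetric non-negative matrix with zero diagonal that satisfies the triangle inequality. Suppose that*

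$$D(a,b)+D(c,d)<D(a,c)+D(b,d)=D(a,d)+D(b,c)$$

*whenever the binary tree $T$ displays the quartet $ab|cd$. Then $D$ is additive on $T$, with positive internal edge lengths.*

**Fact B (Edge radius [12, 13])** *Let $D$ be additive on a tree that has an edge of length $l>0$. If every entry of a dissimilarity matrix $\hat D$ differs from that of $D$ by less than $l/4$, then NJ and FastME applied to $\hat D$ return trees containing the bipartition of that edge.*

The tree in Fact B may have unresolved nodes or edges of length zero. Since the inequality is strict, we can resolve it and perturb its edge lengths to be positive.

## Results

### Statistical consistency of reweighted NJst and ASTRID under $M_{iid}$

**Theorem 2** *Under the MSC and $M_{iid}$, for every $n\ge4$ and $p\in(0,1)$, NJ and FastME applied to $\hat D_m^{\,1-1/p}$ are statistically consistent. This remains true if $p$ is replaced by $\hat p_m$, the fraction of all $mn$ gene–taxon pairs that are present.*

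We need two lemmas. The first says that deletion only changes the parameter $z$.

**Lemma 3** *For every real $z$, $\hat D^z_m\to D^{q+pz}$ almost surely as $m\to\infty$.*

*Proof* Condition on $G$ and on $x,y\in S$. A node $v$ on the path from $x$ to $y$ in $G$ survives in $G|_S$ exactly when $H_v\cap S$ is nonempty, and that intersection is then its hanging set. With the convention $0^0=1$, the node therefore contributes $1-z^{|H_v\cap S|}$ whether or not it survives. Since $|H_v\cap S|$ is binomial with parameters $|H_v|$ and $p$,

$$\mathbf E\left[\rho^z_{G|_S}(x,y)\ \middle|\ G;\ x,y\in S\right]=\sum_v\left(1-(q+pz)^{|H_v|}\right)=\rho_G^{\,q+pz}(x,y).\tag{1}$$

The event $x,y\in S$ has positive probability and is independent of $G$. Average over $G$ and apply the strong law of large numbers. □

The second lemma concerns complete gene trees only.

**Lemma 4** *Fix $\lambda>0$. Give every internal edge of $G$ length $\lambda$, and give its pendant edges any non-negative lengths determined by $G$. The expected path-length matrix is then additive on $T$, with positive internal edge lengths.*

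*Proof* The triangle inequality is preserved by expectation, so it suffices to check the displayed condition in Fact A. Suppose that $T$ displays $ab|cd$. Let $L_1,L_2,L_3$ count the edges of $G$ that split these four taxa as $ab|cd$, $ac|bd$, $ad|bc$, respectively. Let $\sigma_1,\sigma_2,\sigma_3$ be the corresponding sums of two path lengths in $G$.

An edge counted by $L_i$ contributes 0 to $\sigma_i$ and $2\lambda$ to each of the other sums. Every remaining edge contributes equally to all three. Hence $\sigma_j-\sigma_i=2\lambda(L_i-L_j)$, and we must show that

$$\mathbf E L_1>\mathbf E L_2=\mathbf E L_3.\tag{2}$$

Let $u$ be the lowest node of the rooted species tree that is ancestral to at least three of the four taxa. Each child of $u$ is ancestral to at most two of them, and some child is ancestral to exactly two. Any such pair is $\{a,b\}$ or $\{c,d\}$. Condition on the coalescent process below $u$.

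If two of the four lineages have merged below $u$, they form such a pair. Then $G$ displays $ab|cd$, so $L_1\ge1$ and $L_2=L_3=0$. This case has positive probability because branch lengths are positive.

Otherwise, choose three of the four taxa that descend from $u$. They enter the population above $u$ on distinct lineages, each carrying a subtree that contains exactly one of $a,b,c,d$. The coalescent treats all lineages in a population alike, so permuting these three subtrees preserves the conditional law of $G$. Edges inside the subtrees are counted by no $L_i$. For every other edge, the effect on its split of $\{a,b,c,d\}$ is just to permute the three chosen taxa. Such permutations act transitively on the three quartet topologies, so $L_1,L_2,L_3$ have equal conditional expectations.

Averaging over the two cases gives (2). □

*Proof of Theorem 2* For $z=1-1/p$ we have $q+pz=0$, so $\hat D^z_m\to D^0$ almost surely by Lemma 3. The distance $\rho^0_G$ is path length in $G$ with internal edges of length 1 and pendant edges of length $1/2$. By Lemma 4, $D^0$ is additive on $T$ with positive internal edge lengths. By Fact B, almost surely both algorithms return $T$ for all sufficiently large $m$.

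Each entry of $\hat D^z_m$ is a polynomial in $z$ whose degree and absolute coefficients are at most $n$. Since $\hat p_m\to p$ almost surely, evaluating at $1-1/\hat p_m$ gives the same limit. □

### The unmodified methods under $M_{iid}$

By Lemma 3, the matrix used by the original methods converges to $D^q$ rather than $D^0$. This tells us when the original theorem holds.

**Theorem 5** *Assume the MSC and $M_{iid}$, with any $p\in(0,1)$.*

1. *If $n=4$ or $n=5$, then NJst and ASTRID are statistically consistent.*
2. *If $n\ge6$, there is a species tree on $n$ taxa for which, almost surely, both methods return an incorrect tree for all sufficiently large $m$.*

*Proof* (1) By Lemmas 3 and 4 and Fact B, it suffices to realize $\rho^q_G$ by edge lengths of the kind allowed in Lemma 4.

For $n=4$, the distance is $1-q^2$ within a cherry (a pair of sibling leaves) and $2p$ otherwise. Give the pendant edges length $(1-q^2)/2$ and the internal edge length $p^2$.

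For $n=5$, every gene tree has two cherries and one middle leaf. The distance is $1-q^3$ within a cherry, $3p$ between the cherries, and $p+1-q^2$ from the middle leaf to any other. Give the four cherry edges length $(1-q^3)/2$, the middle pendant edge length $p(q+\tfrac12)$, and both internal edges length $p^2(2+q)/2$.

(2) Partition $\mathcal X$ into $B=\{b,b'\}$, $C=\{c,c'\}$, and a set $A$ containing distinct taxa $a,a'$. Choose a rooted binary species tree that has $B$ and $C$ as clades and displays $ab|a'c$. Give the branches above $B$ and $C$ length $1/\varepsilon$, and all other branches length $\varepsilon$.

As $\varepsilon\to0$, with probability tending to 1, the pairs $B$ and $C$ each merge and no other merger occurs below the root. The limiting gene tree is therefore obtained from a coalescent tree $K$ on $n-2$ exchangeable leaves by expanding two leaves into the cherries $B$ and $C$. There are finitely many topologies, so $D^q$ converges to the corresponding expectation $D^*$.

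By symmetry, the off-diagonal entries of $D^*$ are $\alpha$ within $A$, $\beta$ between $A$ and $B\cup C$, $\gamma$ between $B$ and $C$, and $\delta$ within $B$ or $C$. Form a tree by joining a central node to three nodes that carry the leaves of $A$, $B$ and $C$, respectively. It realizes $D^*$ with pendant lengths $\alpha/2$ in $A$ and $\delta/2$ in $B\cup C$, and with internal lengths

$$l_A=\frac{2\beta-\alpha-\gamma}{2},\qquad l_B=l_C=\frac{\gamma-\delta}{2}.$$

For any path, the union bound gives $\sum_v(1-q^{|H_v|})\ge1-q^{n-2}=\delta$. Hence $l_B,l_C\ge0$.

To see that $l_A>0$, fix four leaves $x,y,s,t$ of $K$. Let $f(i,j)$ be $\rho^q_K(x,y)$ computed with $s$ counted as $i$ taxa and $t$ as $j$ taxa. Expanding an endpoint into a cherry adds one node of weight $p$ to the path. By exchangeability,

$$\alpha=\mathbf Ef(2,2),\qquad \beta=p+\mathbf Ef(1,2)=p+\mathbf Ef(2,1),\qquad \gamma=2p+\mathbf Ef(1,1).$$

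Consequently,

$$2l_A=\mathbf E\left[f(1,2)+f(2,1)-f(1,1)-f(2,2)\right].\tag{3}$$

If $s$ and $t$ hang from different nodes of the path, the bracket is zero. If they hang from the same node, together with $r$ other leaves, it equals

$$q^{r+2}-2q^{r+3}+q^{r+4}=p^2q^{r+2}>0.$$

The second case has positive probability, since it occurs whenever $s$ and $t$ are the first pair to merge. Thus $l_A>0$.

Fix $\varepsilon>0$ small enough that $\|D^q-D^*\|_\infty<l_A/4$. By Lemma 3 and Fact B, almost surely both outputs contain the bipartition $A\,|\,B\cup C$ for all large $m$. They then display $aa'|bc$, whereas $T$ displays $ab|a'c$. □

### Type 1 methods under $M_{fsc}$

We recall the definitions from [5]. An *$\ell$-tuple method* computes a finite vector $F$ of statistics, each attached to a set $B$ of $\ell$ taxa, and returns a tree $\Psi(F)$. It is *Type 1* if deleting taxa outside $B$ never changes a statistic attached to $B$. Its *natural extension* computes each such statistic from the genes that contain all of $B$.

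Under the *full subset coverage model* $M_{fsc}$ with parameter $k$, the retained sets are i.i.d. across genes and independent of the gene data. Every set of at most $k$ taxa is contained in the retained set with positive probability. The model $M_{iid}$ satisfies this for every $k$.

**Theorem 6 (Theorem 4 of [5])** *Let $(F,\Psi)$ be a Type 1 $\ell$-tuple method, with $n\ge\ell$. Suppose that, for each species tree, $F$ converges in probability on complete data to a constant vector $F_0$. Suppose also that, for some $\eta>0$, $\Psi(F')=T$ whenever $\|F'-F_0\|_\infty<\eta$. Then the natural extension is statistically consistent under $M_{fsc}$ with $k\ge\ell$.*

*Proof* Fix a statistic, attached to a set $B$. Let $e(j)$ be the probability that its value on $j$ complete genes differs from its limit by at least $\eta$, and put $e(0)=1$. Then $e(j)\to0$.

Let $N_m$ count the genes containing $B$, so that $N_m\to\infty$ almost surely. Given the retained sets, the complete data for these genes form an i.i.d. sample of size $N_m$. By the Type 1 property, deletion leaves the statistic on this sample unchanged. Its error probability is therefore $\mathbf E[e(N_m)]$, which tends to zero by bounded convergence. A union bound over the statistics finishes the proof. □

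## Discussion

The argument in [5] for NJst and ASTRID treats coalescence and deletion together, using induction on the number of taxa and a table of attachment and deletion patterns. The proof of Theorem 2 needs neither. Equation (1) accounts for deletion on a fixed gene tree, and symmetry is used only on complete gene trees. This separation matters because a lineage carrying two taxa is more likely to survive deletion than a lineage carrying one. Equation (3) measures the resulting bias.

For $n=6$, equation (3) gives $2l_A=p^2q^2/3$. This agrees with the formulas in [6] after removing their common factor $p^2$. That paper computes the individual expected distances, whereas (3) needs only a sign and so applies to every $n\ge6$. The proof of Theorem 6 uses the same idea as the proof in [5], which was already short, and we claim no novelty for it.

There are other ways to handle missing taxa. Rhodes [14] builds distances from quartet frequencies, and Asteroid [15] was designed for gene trees with many missing species. One could also discard every incomplete gene, but this keeps an expected fraction $p^n$ of the genes. Each entry of the reweighted matrix uses an expected fraction $p^2$.

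Reweighting has a cost. For $p\ge1/2$ all weights lie in $[0,2]$, but for $p<1/2$ they can be negative and exponentially large in $n$. Theorem 2 is asymptotic, and we make no claim about accuracy on finite datasets or estimated gene trees.

## Conclusions

Under the MSC with true gene trees and i.i.d. taxon deletion, the consistency claim for NJst and ASTRID holds for four or five species and fails for every larger number. Deletion changes the parameter of the weighted internode distance from $z$ to $q+pz$. Starting from $z=1-1/p$ cancels this change and restores consistency for every binary species tree.
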